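\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}

\renewcommand{\Re}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ah}{\hat{\mathcal{A}}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof}.}{\hfill$\Box$\par\medskip}

\title{Stationary points inherited by sparse multilayer networks: an exact criterion and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
{\bf Abstract}. Every stationary point of a fully connected multilayer network produces stationary points of each wider fully connected network, through maps that do not depend on the data. We remove the assumption of full connectivity. For any two architectures of the same depth we give a combinatorial condition under which such maps exist, whatever the differentiable activation and loss. For the hyperbolic tangent and the square loss, the condition is also necessary. We then apply it to a randomly pruned network whose hidden neurons keep on average $d$ connections to each adjacent hidden layer. Such a network inherits all the stationary points of the dense networks of width up to $(1+o(1))\,d/\log d$, and the constant $1$ is optimal.
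\end{quote}

\section{Introduction}
The parameters of a neural network are computed by solving a non-convex problem
\[
\min_{\theta}\ R_{emp}(\theta),
\]
and a descent method can slow down near any stationary point of the objective. Many of these points are inherited from smaller networks, by a mechanism that depends on the architecture and not on the training set.

\par\smallskip
The mechanism was discovered by Fukumizu and Amari \cite{fa} for one hidden layer. De Santis, Liuzzi, Lucidi and Tronci \cite[Propositions 3.3 and 4.2]{dllt} proved that, at any depth, stationarity survives the addition of constant neurons and the splitting of existing ones. Related results appear in \cite{f19,simsek,ep1}, and the larger class of general compatible embeddings is introduced in \cite{ep2}. Data-independent lifts are defined abstractly in \cite{zzl}, where it is shown that the known embeddings do not exhaust them. The local minima and saddles on the resulting plateaus of shallow networks are studied in \cite{dls}.

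In these works consecutive layers are fully connected, so that a new neuron can be given all the arcs of an old one. A pruned network need not contain two neurons with the same neighbours, nor even a small dense subnetwork. It is therefore natural to ask whether pruning removes the inherited stationary points.

\par\medskip
We answer this question in two steps. First, we consider two multilayer architectures of the same depth with arbitrary sets of arcs, and we define a \emph{folding} of one onto the other. A folding provides a linear map that lifts every stationary point, for every training set. The stationarity-preserving maps of \cite{dllt} are special cases. Conversely, for $\tanh$ networks with square loss, if a single generic parameter has a data-independent lift, then a folding exists. No linearity or continuity of the lift is assumed.

Second, we decide when a randomly pruned network with average hidden degree $d$ folds onto the dense network of width $H$. The threshold is
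\[
d=(1+o(1))\,H\log H ,
\]
and it does not depend on the width of the pruned network. Thus the conclusion of \cite{dllt} holds for arbitrarily wide networks of bounded average degree. Just above the threshold, a generic parameter already has exponentially many affine spaces of lifts, each of dimension close to the number of hidden arcs. Just below it, in the $\tanh$ case, it has no lift at all.

\par\smallskip
Several ingredients come from earlier work. For dense networks, the row and column equations (\ref{eq:c}) below are of the kind that defines the compatible embeddings of \cite{ep2}. Foldings are weighted relatives of graph coverings and fibrations \cite{bv}, which have been applied to neural networks in \cite{vpbm}. The necessity proof rests on a theorem of Ax \cite{ax}, and is related to the identifiability and rank theorems for $\tanh$ networks in \cite{suss,f96,vb,gt}. The scale $d/\log d$ is familiar from domatic partitions and coupon colourings \cite{fhks,cktv}. Foldings differ from those colourings in two ways: they may use only a small part of the graph, and they must satisfy a balance condition on connected components.

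\par\smallskip
Section \ref{sec:2} fixes the notation. Section \ref{sec:3} defines foldings and proves that they lift stationary points. Section \ref{sec:4} proves the converse, and Section \ref{sec:5} establishes the threshold. Section \ref{sec:6} discusses the scope of the results and some open questions.

\section{Topology and Notation}\label{sec:2}
An \emph{architecture} $\A$ consists of layers of neurons $V_0,\dots,V_L$ and of an arbitrary set of arcs $u\to v$, each going from a layer to the next one. The layer $V_0$ holds the $n$ inputs, the layer $V_L$ holds the $m$ outputs, and the other layers are hidden. The vector $\theta$ contains a weight $w_{vu}$ for each arc and a bias $\sigma_v$ for each $v\notin V_0$. Given a differentiable activation $g$, we set
\[
a_v=\sigma_v+\sum_{u:\,u\to v}w_{vu}z_u ,
\]
where $z_u=x_u$ if $u$ is an input and $z_u=g(a_u)$ if $u$ is hidden. The network computes $f(x,\theta)=(a_v)_{v\in V_L}$. For a training set $\{(x^p,y^p)\}_{p=1}^P$ and a differentiable loss $\mathcal L$, the empirical risk is
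\[
R_{emp}(\theta)=\frac1P\sum_{p=1}^P\mathcal L\big(y^p,f(x^p,\theta)\big).
\]

The \emph{signal} of a neuron $v\notin V_0$ is the $\Re^m$-valued function $\psi_v=\partial f/\partial a_v$. For an output it is the corresponding unit vector, and for a hidden neuron
\begin{equation}\label{eq:back}
\psi_u=g'(a_u)\,\chi_u,\qquad \chi_u=\sum_{v:\,u\to v}w_{vu}\psi_v .
\end{equation}
The derivatives with respect to the parameters are
\begin{equation}\label{eq:der}
\frac{\partial f}{\partial\sigma_v}=\psi_v,\qquad \frac{\partial f}{\partial w_{vu}}=z_u\psi_v .
\end{equation}

We compare $\A$ with a second architecture $\Ah$ having the same depth, inputs and outputs. Its neurons are denoted by $i,j$, and its quantities carry a hat. We assume throughout that each hidden neuron of $\A$ has an incoming arc and an outgoing arc. Nothing is assumed about the arcs of $\Ah$; in particular, $\Ah$ need not contain $\A$.

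Following \cite{zzl}, we call $\hat\theta$ a \emph{lift} of $\theta$ if $\hat f(\cdot,\hat\theta)=f(\cdot,\theta)$ and $\hat\theta$ is stationary for every training set for which $\theta$ is stationary. We call $\theta$ \emph{generic} if its weights are linearly independent over $\mathbb Q$. Almost every $\theta$ is generic. Logarithms are natural.

\section{Lifting stationary points along a folding}\label{sec:3}
In this section each neuron $u$ of $\A$ is represented by a set $C_u$ of copies in $\Ah$. A copy $i$ carries a fraction $\lambda_i$ of the signal of $u$, and this fraction may be negative or zero.

\begin{definition}\label{def:fold}
A \emph{folding} of $\Ah$ onto $\A$ consists of pairwise disjoint sets $C_u\subseteq\hat V_\ell$, for $u\in V_\ell$ and $\ell=0,\dots,L$, and of a real number $\lambda_i$ for each of their elements. For inputs and outputs, $C_u=\{u\}$ and $\lambda_u=1$. Writing $C_v^*=\{j\in C_v:\lambda_j\neq0\}$, we require the following for all $u\in V_{\ell-1}$ and $v\in V_\ell$.
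\begin{itemize}
\item[(F1)] If $u\to v$ is not an arc, then $\Ah$ has no arc from $C_u$ to $C_v^*$.
\item[(F2)] If $u\to v$ is an arc, then every $j\in C_v$ has a neighbour in $C_u$.
\item[(F3)] If $u\to v$ is an arc, then every connected component $Z$ of the undirected graph induced by $\Ah$ on $C_u\cup C_v^*$ satisfies
\[
\sum_{i\in Z\cap C_u}\lambda_i=\sum_{j\in Z\cap C_v^*}\lambda_j .
\]
\end{itemize}
The neurons of $\Ah$ that belong to no set $C_u$ are called \emph{unassigned}.
\end{definition}

Applying (F3) along a path from $u$ to an output gives $\sum_{i\in C_u}\lambda_i=1$ for every hidden $u$. In particular, no set $C_u^*$ is empty.

\begin{lemma}\label{lem:c}
For an arc $u\to v$, conditions (F2) and (F3) hold if and only if there are numbers $c_{ji}$, indexed by the arcs $i\to j$ from $C_u$ to $C_v$, such that
\begin{equation}\label{eq:c}
\sum_{i\in C_u}c_{ji}=1\quad(j\in C_v),\qquad\qquad
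\sum_{j\in C_v}\lambda_jc_{ji}=\lambda_i\quad(i\in C_u).
\end{equation}
Here missing arcs contribute zero.
\end{lemma}
\begin{proof}
Assume (\ref{eq:c}). The first equation gives (F2). Summing $\lambda_jc_{ji}$ over the arcs of a component, once by rows and once by columns, gives (F3).

Conversely, choose a spanning tree in each component, and give each vertex its value $\lambda$. Remove a leaf, assign its current value to its arc, and subtract that value from its neighbour. The sums on the two sides remain equal. Hence, when the operation is repeated, the last vertex is left with value zero. We obtain numbers $\varphi_{ji}$, equal to zero off the trees, whose sum at each vertex is the original $\lambda$. Set $c_{ji}=\varphi_{ji}/\lambda_j$ for $j\in C_v^*$. For $j\in C_v\setminus C_v^*$, set $c_{ji}=1$ on one arc provided by (F2), and $c_{ji}=0$ on the others.
\end{proof}

Given a folding, a solution $c$ of (\ref{eq:c}) for each arc of $\A$, and arbitrary numbers $\zeta_j$, we define $\hat\theta=\Gamma_{c\zeta}(\theta)$ by
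\[
\begin{array}{ll}
\hat w_{ji}=c_{ji}w_{vu} & \mbox{for the arcs } i\to j \mbox{ with } i\in C_u,\ j\in C_v,\ u\to v,\\[2pt]
\hat w_{ji}=0 & \mbox{for all other arcs},\\[2pt]
\hat\sigma_j=\sigma_v & \mbox{for } j\in C_v,\\[2pt]
\hat\sigma_j=\zeta_j & \mbox{for unassigned } j .
\end{array}
\]

\begin{proposition}\label{prop:lift}
For every differentiable activation and loss and every $\theta$, the point $\hat\theta=\Gamma_{c\zeta}(\theta)$ is a lift of $\theta$. In particular, for every training set, $\hat R_{emp}(\hat\theta)=R_{emp}(\theta)$, and
\[
\nabla R_{emp}(\theta)=0\quad\Longrightarrow\quad\nabla\hat R_{emp}(\hat\theta)=0 .
\]
\end{proposition}
\begin{proof}
All the weights entering or leaving an unassigned neuron $j$ vanish, so $\hat a_j=\zeta_j$ and $\hat\psi_j=0$. For $j\in C_v$, forward induction and the first equation in (\ref{eq:c}) give
\[
\hat a_j=\sigma_v+\sum_{u:\,u\to v}w_{vu}\Big(\sum_{i\in C_u}c_{ji}\Big)z_u=a_v .
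\]
Thus $\hat f=f$. For a hidden $i\in C_u$, backward induction and the second equation give
\[
\hat\psi_i=g'(a_u)\sum_{v:\,u\to v}w_{vu}\Big(\sum_{j\in C_v}\lambda_jc_{ji}\Big)\psi_v=\lambda_i\psi_u .
\]
By (\ref{eq:der}), the derivatives of $\hat f$ with respect to the bias and the incoming weights of $j$ vanish unless $j$ lies in some $C_v^*$. For $j\in C_v^*$ we have
\[
\frac{\partial\hat f}{\partial\hat\sigma_j}=\lambda_j\frac{\partial f}{\partial\sigma_v},\qquad
\frac{\partial\hat f}{\partial\hat w_{ji}}=
\begin{cases}
\lambda_j\,\partial f/\partial w_{vu} & \mbox{if } i\in C_u,\\
\lambda_j\,g(\zeta_i)\,\partial f/\partial\sigma_v & \mbox{if $i$ is unassigned}.
\end{cases}
\]
In the first case the arc $u\to v$ exists by (F1). Each component of $\nabla\hat R_{emp}(\hat\theta)$ is therefore a multiple of a component of $\nabla R_{emp}(\theta)$.
\end{proof}

\begin{remark}\rm
Let both architectures be fully connected. The map $\beta_{\zeta0}$ of \cite{dllt} is obtained by leaving the new neurons unassigned. The map $\gamma_\lambda$ is obtained by placing them in the set $C_h$ of the neuron $h$ that is split, with $c_{ji}=\lambda_i$. Making these choices in several layers gives the composite maps of \cite[Section 4]{dllt}.
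\end{remark}

\section{Recovering the folding from a single lift}\label{sec:4}
In this section $g=\tanh$ and $\mathcal L(y,f)=\|y-f\|^2$. We use the following case of Ax's theorem \cite[Theorem 3]{ax}. If the real analytic functions $h_1,\dots,h_k$ on $\Re^n$ are linearly independent over $\mathbb Q$ modulo constants, then
\begin{equation}\label{eq:ax}
\operatorname{trdeg}_{\Re}\Re(h_1,\dots,h_k,e^{h_1},\dots,e^{h_k})\ \ge\ k+\operatorname{rank}\Big(\frac{\partial h_i}{\partial x_j}\Big).
\end{equation}

Fix $\theta$ and $\hat\theta$. For each hidden layer $\ell$, consider the functions $a_v(x)$ and $\hat a_j(x)$ of that layer in both networks. Choose among them a basis $s^\ell=(s^\ell_1,\dots,s^\ell_{r_\ell})$ of their $\mathbb Q$-span modulo constants. Every hidden output of layer $\ell$ then has the form $\tanh\phi(s^\ell)$, where $\phi$ is a uniquely determined affine function with rational linear part.

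\begin{lemma}\label{lem:free}
Every polynomial identity among the inputs and the hidden outputs of the two networks remains true when $x,s^1,\dots,s^{L-1}$ are regarded as independent real variables.
\end{lemma}
\begin{proof}
Let $D$ be a common denominator of all the rational coefficients. Put $\mathbb F_0=\Re(x)$ and $\mathbb F_\ell=\Re(e^{s^\ell/D})$, with exponentials taken componentwise. The outputs of layer $\ell$ lie in $\mathbb F_\ell$, and the components of $s^\ell$ lie in $\mathbb F_{\ell-1}$. It suffices to show, by induction on $\ell$, that the listed generators of $\mathbb F_0,\dots,\mathbb F_\ell$ are jointly algebraically independent. This is clear for $\ell=0$.

Assume it for $\ell-1$, and suppose that $\sum_{k=1}^{\ell}b_k\cdot s^k$ is constant, with rational vectors $b_k$. The summands are rational functions of disjoint sets of independent variables, so each is constant. By the choice of the bases, every $b_k$ is zero.

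Hence, for all but countably many real $\omega\ne0$, the components of $\omega x,s^1/D,\dots,s^\ell/D$ are linearly independent over $\mathbb Q$ modulo constants. There are $n+r$ of them, where $r=r_1+\dots+r_\ell$, and their Jacobian has rank $n$. The corresponding field in (\ref{eq:ax}) thus has transcendence degree at least $2n+r$. It is generated by the $2n+r$ components of $x,e^{\omega x},e^{s^1/D},\dots,e^{s^\ell/D}$, so these are algebraically independent.
\end{proof}

The next lemma is classical; see \cite{suss,f96}. We include its short proof.

\begin{lemma}\label{lem:ridge}
Let $\phi_1,\dots,\phi_k$ be non-constant real affine functions, no two of which are equal up to sign. Then the functions $1$, $\tanh\phi_i$, $\tanh^2\phi_i$, $i=1,\dots,k$, are linearly independent.
\end{lemma}
\begin{proof}
After restricting to a suitable line and changing signs, we have $\phi_i=\alpha_i\tau+\delta_i$, with $\alpha_i>0$ and distinct pairs $(\alpha_i,\delta_i)$. Among the indices that occur in a nontrivial relation, take one with the largest $\alpha_i$. The point $\tau=(\pi\sqrt{-1}/2-\delta_i)/\alpha_i$ is a pole of the terms with index $i$, whose orders are different, and of no other term. This is a contradiction.
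\end{proof}

From now on $\theta$ is generic. Then the functions $a_v$ of each hidden layer of $\A$ are linearly independent over $\mathbb Q$ modulo constants. Indeed, suppose that this is known for the preceding layer, or that the preceding layer is $V_0$. The functions $1$ and $z_u$ of that layer are linearly independent, by the two lemmas. If $\sum_v b_va_v$ is constant, with rational $b_v$, we get $\sum_vb_vw_{vu}=0$ for every $u$. Each $v$ has an incoming arc, so genericity gives $b_v=0$.

We may therefore choose each basis $s^\ell$ so that it contains all the $a_v$, $v\in V_\ell$. By Lemma \ref{lem:free}, all the $z_u$ of $\A$ can be treated as independent variables. Moreover, $\psi_u=(1-z_u^2)\chi_u$, where $\chi_u$ involves only later layers. Each hidden neuron has an outgoing arc with nonzero weight. Backward induction in (\ref{eq:back}) now shows that
\begin{equation}\label{eq:indep}
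\begin{array}{c}
\chi_u\not\equiv0\ \mbox{ for every hidden } u,\\
\mbox{and the signals } \psi_v,\ v\in V_\ell,\ \mbox{are linearly independent for each } \ell\ge1 .
\end{array}
\end{equation}

Let $T$ be the linear span of the functions (\ref{eq:der}), and let $\hat T$ be the analogous space for $\hat\theta$. Part a) of the next lemma is also a consequence of \cite[Theorem 1.3]{gt}.

\begin{lemma}\label{lem:T}
Let $\theta$ be generic.
\begin{itemize}
\item[a)] The functions (\ref{eq:der}) are linearly independent.
\item[b)] Let $u\in V_\ell$, with $0\le\ell<L$. Let $\xi$ be an $\Re^m$-valued polynomial in the hidden outputs of the layers after $\ell$, in either network. If $z_u\xi\in T$, then $\xi$ is a linear combination of the $\psi_v$ with $u\to v$.
\end{itemize}
\end{lemma}
\begin{proof}
A linear combination of the functions (\ref{eq:der}) has the form $F=\sum_{v\notin V_0}b_v\psi_v$, where $b_v$ is an affine function of the $z_{u'}$ with $u'\to v$. Let $k$ be the first layer containing a neuron $v$ with $b_v\not\equiv0$. If $k=L$, then $F\not\equiv0$. If $k<L$, the terms coming from later layers are affine in the variables of layer $k$. The coefficient of $z_v^2$ in $F$ is then $-b_v\chi_v$, which is nonzero by (\ref{eq:indep}). This proves a).

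Now let $F=z_u\xi\not\equiv0$. By Lemma \ref{lem:free}, this is an identity in independent variables. Its right-hand side contains no square of a variable of the layers $1,\dots,\ell$, so $k>\ell$. Hence $z_u$ occurs in $F$ only through the functions $b_v$ with $u\to v$. Comparing the coefficients of $z_u$ proves b).
\end{proof}

\begin{proposition}\label{prop:iff}
For the activation $\tanh$ and the square loss, the following statements are equivalent.
\begin{itemize}
\item[(i)] $\Ah$ has a folding onto $\A$.
\item[(ii)] There is a linear map that sends every $\theta$ to a lift of $\theta$.
\item[(iii)] There are a generic $\theta$ and a point $\hat\theta$ that is stationary for every training set for which $\theta$ is a local minimizer with positive definite Hessian.
\end{itemize}
\end{proposition}
\begin{proof}
Proposition \ref{prop:lift} with $\zeta=0$ shows that (i) implies (ii), and (ii) clearly implies (iii). We assume (iii) and construct a folding in three parts.

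\par\medskip\noindent
Part a): $\hat f=f$ and $\hat T\subseteq T$.
\par\smallskip\noindent
Choose a finite set $X$ of inputs such that restriction to $X$ is injective on the finite-dimensional space $T+\hat T$. Take the labels $y^p=f(x^p,\theta)$. By Lemma \ref{lem:T}a), $\theta$ is a minimizer with positive definite Hessian. Stationarity of $\hat\theta$ with respect to the output biases gives $\sum_{x\in X}(\hat f-f)(x)=0$. The same holds after any further input is added to $X$. By subtraction and continuity, $\hat f=f$.

Next perturb the labels on $X$ by a small vector $e$ orthogonal to $T|_X$. The point $\theta$ remains stationary, with positive definite Hessian. Hence $\hat\theta$ is stationary, which means that $e$ is orthogonal to $\hat T|_X$. It follows that $\hat T|_X\subseteq T|_X$, and so $\hat T\subseteq T$.

\par\medskip\noindent
Part b): the sets $C_v$ and the first equation in (\ref{eq:c}).
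\par\smallskip\noindent
For a hidden $v\in V_\ell$, let $C_v=\{j\in\hat V_\ell:\hat a_j\equiv a_v\mbox{ or }\hat a_j\equiv-a_v\}$. These sets are disjoint, because the $a_v$ are independent over $\mathbb Q$. Reversing the signs of the bias and of all incoming and outgoing weights of a hidden neuron is a linear symmetry of the parametrization. We may thus assume that $\hat a_j=a_v$ for all $j\in C_v$. For inputs and outputs put $C_v=\{v\}$.

Let $u\to v$ and $j\in C_v$. Compare the coefficients of $z_u$ in the identity $\hat a_j=a_v$, using Lemmas \ref{lem:free} and \ref{lem:ridge} when $u$ is hidden. This gives
\[
\sum_{i\in C_u}\hat w_{ji}=w_{vu}.
\]
Hence the numbers $c_{ji}=\hat w_{ji}/w_{vu}$ satisfy the first equation in (\ref{eq:c}). In particular, every assigned hidden neuron receives an arc from an assigned neuron.

\par\medskip\noindent
Part c): the numbers $\lambda_j$, condition (F1) and the second equation in (\ref{eq:c}).
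\par\smallskip\noindent
Let $i\to j$ be any arc of $\Ah$ with $i\in C_u$. Then $z_u\hat\psi_j\in\hat T\subseteq T$, and Lemma \ref{lem:T}b) yields constants $\mu_v$ such that
\begin{equation}\label{eq:span}
\hat\psi_j=\sum_{v:\,u\to v}\mu_v\psi_v .
\end{equation}
If $j$ is an output, this forces $u\to j$ to be an arc of $\A$. If $j$ is hidden, (\ref{eq:span}) reads
\[
(1-\hat z_j^2)\,\hat\chi_j=\sum_{v:\,u\to v}\mu_v(1-z_v^2)\,\chi_v .
\]
Fix the variables of the layers after that of $j$, and compare the coefficients of $z_v^2$ by Lemma \ref{lem:ridge}. We find $\mu_v\chi_v\equiv0$, and hence $\mu_v=0$, unless $j\in C_v$. Therefore $\hat\psi_j$ is a multiple of $\psi_v$ if $j\in C_v$ for some $v$ with $u\to v$, and $\hat\psi_j=0$ otherwise.

Together with Part b), this shows that every hidden $j\in C_v$ satisfies $\hat\psi_j=\lambda_j\psi_v$ for a unique number $\lambda_j$. Put $\lambda=1$ on inputs and outputs. The same conclusion shows that (F1) holds, and that an unassigned neuron has zero signal whenever it receives an arc from an assigned one.

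For a hidden $i\in C_u$, dividing $\hat\psi_i=\lambda_i\psi_u$ by $1-z_u^2$ now gives
\[
\sum_{v:\,u\to v}\Big(\sum_{j\in C_v}\lambda_j\hat w_{ji}\Big)\psi_v=\lambda_i\sum_{v:\,u\to v}w_{vu}\psi_v .
\]
By (\ref{eq:indep}), the second equation in (\ref{eq:c}) holds for hidden $u$. Summing it along a path to an output gives $\sum_{j\in C_v}\lambda_j=1$ for every $v\notin V_0$. This is the second equation for an input $u$, since in that case all the $c_{ju}$ equal $1$. Lemma \ref{lem:c} completes the proof.
\end{proof}

\section{Pruning a wide network at random}\label{sec:5}
Let $L\ge3$, and let $\mathcal D_H$ be the fully connected architecture whose hidden layers have width $H$. Let $\mathcal G(N,q)$ be obtained from $\mathcal D_N$ by keeping each arc between hidden layers independently with probability $q$. The arcs that leave the inputs or enter the outputs are all kept. We put $d=Nq$, so the expected number of arcs between hidden layers is $(L-2)Nd$.

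\begin{proposition}\label{prop:random}
Fix $L\ge3$ and $0<\varepsilon<1/2$. There is $H_0$ such that the following statements hold with probability tending to $1$ as $N\to\infty$, uniformly in $H\ge H_0$ and $q$.
\begin{itemize}
\item[a)] If $d\ge(1+\varepsilon)H\log H$, then $\mathcal G(N,q)$ has a folding onto $\mathcal D_H$. Hence every parameter of $\mathcal D_H$ has a lift, for every differentiable activation and loss. The lifts of a generic parameter contain at least $H^{N/5}$ pairwise disjoint affine spaces, each of dimension at least $(1-\varepsilon)(L-2)Nd$.
\item[b)] If $d\le(1-\varepsilon)H\log H$ and $q\le\varepsilon/2$, then $\mathcal G(N,q)$ has no folding onto $\mathcal D_H$. Hence, for the activation $\tanh$ and the square loss, no generic parameter of $\mathcal D_H$ has a lift.
\end{itemize}
\end{proposition}
\begin{proof}
All estimates are meant for $H$ sufficiently large in terms of $L$ and $\varepsilon$. We use the Chernoff bounds for a binomial variable $B$ with mean $\mu$:
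\[
\Pr(B\ge k)\le(e\mu/k)^k\quad(k>0),\qquad \Pr(B\le k)\le e^{-\mu}(e\mu/k)^k\quad(0<k\le\mu).
\]

\par\medskip\noindent
Part a). We look for nonempty disjoint sets $C_u$ such that the graph on $C_u\cup C_v$ is connected whenever $u$ and $v$ lie in consecutive hidden layers. Then $\lambda_i=1/|C_u|$, $i\in C_u$, defines a folding. Indeed, (F1) is void, and the graphs involving an input or an output are stars. This requirement resembles the mutual connectivity of \cite{buldyrev}, and the deletion procedure below adapts a standard core argument, as in \cite{ak}.

Connectivity is preserved when arcs are added. We may therefore thin the graph and assume, until the last step, that $d=(1+\varepsilon)H\log H$. Put
\[
H'=\lceil(1+\varepsilon/4)H\rceil,\quad M=\lfloor N/H'\rfloor,\quad \kappa=Mq,\quad \eta=H^{-\varepsilon/8},\quad K=\lceil24/\varepsilon\rceil .
\]
Since $N\ge d$, we have $M\ge\log H$ and
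\[
(1+\varepsilon/2)\log H\le\kappa\le2\log H .
\]
In each hidden layer fix $H'$ disjoint \emph{blocks} of $M$ neurons, and leave the other neurons unassigned.

\par\smallskip\noindent
\emph{Step 1: few neurons have small degree.}
Call a neuron \emph{weak} if it has fewer than $2K$ neighbours in some block of an adjacent hidden layer. This has probability at most
\[
2H'e^{-\kappa}\Big(\frac{e\kappa}{2K}\Big)^{2K}\le H^{-\varepsilon/3}.
\]
Within a layer these events are independent. Let $t=\lceil\eta^2N\rceil\ge N^{1-\varepsilon/4}$. A given layer contains $t$ or more weak neurons with probability at most $(eH^{-\varepsilon/12})^t\le e^{-t}$. With probability tending to $1$, there are thus fewer than $s=Lt$ weak neurons in all.

\par\smallskip\noindent
\emph{Step 2: the deletion procedure.}
Initially all blocks are open. As long as possible, delete one neuron of an open block that is weak or has at least $K$ deleted neighbours in a single block. Close a block as soon as more than $\eta M$ of its neurons have been deleted. No block loses more than $\lfloor\eta M\rfloor+1$ neurons.

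Suppose that there are at least $2s$ deletions. Among the first $2s$ deleted neurons, $s$ are not weak. Each of these is joined to $K$ previously deleted neurons of one block, and the $Ks$ arcs so obtained are distinct. Since $\binom{\lfloor\eta M\rfloor+1}{K}\le(\eta M)^K$, the expected number of such configurations is at most
\[
\binom{LN}{2s}\binom{2s}{s}\big(2H'(\eta Mq)^K\big)^s
\le\big(2e^2\eta^{-4}H'(\eta\kappa)^K\big)^s\le e^{-s}.
\]
The last inequality uses $\eta^K\le H^{-3}$. We may therefore assume that there are fewer than $2s$ deletions. The number of closed blocks is then at most
\[
\frac{2s}{\eta M}\le8L\eta H'\le\frac{\varepsilon H}{4}.
\]
Select $H$ open blocks in each hidden layer, and let the sets $C_u$ consist of their undeleted neurons. Then $|C_u|\ge(1-\eta)M$. In each block of an adjacent hidden layer, every element of $C_u$ has more than $K$ undeleted neighbours and fewer than $K$ deleted ones.

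\par\smallskip\noindent
\emph{Step 3: connectivity.}
Suppose that the graph on some $C_u\cup C_v$ is disconnected. Its smallest component has $k$ vertices, with $K\le k\le M$. It spans at least $2k$ arcs, and at most $Kk$ arcs join it to the rest of the two blocks.

Fix a set of $k$ vertices in the two blocks. It has at most $k^2/4$ possible inner arcs, and at least $kM-k^2/2\ge kM/2$ possible leaving arcs. The two events just described are independent, and their probabilities are at most $(ekq/8)^{2k}$ and $e^{-\kappa k/4}$. For one pair of blocks, the expected number of such sets is at most
\[
\sum_{k=K}^M\Big[\frac{2eM}{k}\Big(\frac{ekq}{8}\Big)^2e^{-\kappa/4}\Big]^k
\le\sum_{k=K}^M\Big[\frac kM\,H^{-1/5}\Big]^k
\le\frac1M\sum_{k\ge K}kH^{-k/5}.
\]
As $K\ge48$, this is $O(H^{-9}/M)$. The sum over the at most $LH'^2$ pairs of blocks is $O(1/N)$. This proves the existence of the folding.

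\par\smallskip\noindent
\emph{Step 4: the number of foldings.}
Let the blocks of the first hidden layer be chosen uniformly at random, independently of the graph. By Markov's inequality, with probability tending to $1$ the graph is such that the construction succeeds for at least half of the choices.

Fix a possible outcome $(C_u)_{u\in V_1}$, and mark $\lfloor M/2\rfloor$ neurons in each of its sets. The number $k$ of marked neurons lies between $N/3$ and $N/2$. For this outcome to occur, the marked neurons of each $C_u$ must fall in one block. There are at most $(H')^H$ ways to name these blocks. When the marked neurons are placed one at a time, each falls in its named block with conditional probability at most $M/(N-k)\le2/H'$. Since $H\le N/\log H$, the outcome has probability at most
\[
(H')^H(2/H')^k\le H^{-N/4}.
\]
There are therefore at least $H^{N/4}/2\ge H^{N/5}$ different outcomes. For generic $\theta$, the first-layer weights of $\Gamma_{c\zeta}(\theta)$ determine the family $(C_u)_{u\in V_1}$. Different outcomes thus give disjoint sets of lifts.

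\par\smallskip\noindent
\emph{Step 5: the dimension.}
Return to the original graph and the original value of $d$. Each folding constructed above assigns at least $(1-\eta)HM\ge(1-\varepsilon/3)N$ neurons in each hidden layer. Two fixed sets of at least this size, in consecutive hidden layers, are joined by fewer than $(1-3\varepsilon/4)Nd$ arcs with probability at most $e^{-\varepsilon^2Nd/288}$. There are at most $L4^N$ such pairs, so with probability tending to $1$ this happens for none of them.

For two consecutive hidden layers, (\ref{eq:c}) imposes at most $2HN\le\varepsilon Nd/4$ linear equations on $c$, and they are consistent by Lemma \ref{lem:c}. The solutions therefore form an affine space of dimension at least $(1-\varepsilon)(L-2)Nd$. For generic $\theta$, the affine map $c\mapsto\Gamma_{c0}(\theta)$ is injective. This proves a).

\par\bigskip\noindent
Part b). We use only the last two hidden layers, which we call left and right. Suppose that a folding exists, with left sets $C_u$ and nonempty right sets $S_v=C_v^*$. In this part we put $\eta=H^{-\varepsilon/4}$.

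\par\smallskip\noindent
\emph{Step 1: the sets $S_v$ are small.}
Fix any $H$ disjoint left sets $C_u$. By convexity, a right neuron has a neighbour in each of them with probability
\[
\prod_u\big(1-(1-q)^{|C_u|}\big)\le\exp\big(-H(1-q)^{N/H}\big)\le\exp(-H^{\varepsilon/2}).
\]
Here we used $1-q\ge e^{-q/(1-q)}$ and $(1-\varepsilon)/(1-\varepsilon/2)\le1-\varepsilon/2$. These events are independent for different right neurons. The probability that some family of left sets has at least $\eta N$ such right neurons is thus at most
\[
(H+1)^N\,2^N\exp(-H^{\varepsilon/2}\eta N)\le e^{-N}.
\]
Outside this event, (F2) gives $\sum_v|S_v|<\eta N$. At least $H/2$ of the sets $S_v$ then have at most $2\eta N/H$ elements. Let $S$ be the union of these small sets, and put
\[
r=|S|\ge1,\qquad \rho=r/N<\eta .
\]

\par\smallskip\noindent
\emph{Step 2: two kinds of arcs.}
For each $j\in S_v\subseteq S$ and each left set $C_u$, the first equation in (\ref{eq:c}) provides an arc $i\to j$ with $i\in C_u$ and $c_{ji}\ne0$. This gives $Hr$ distinct arcs. By the second equation, each of them is of one of two kinds.
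\begin{itemize}
\item If $\lambda_i\neq0$, then $i$ has a neighbour in every set $S_{v'}$. It therefore has at least $H/2$ neighbours in $S$.
\item If $\lambda_i=0$, the nonzero term $\lambda_jc_{ji}$ must be cancelled. Hence $i$ has a second neighbour in the same set $S_v$.
\end{itemize}
At least $Hr/2$ of the arcs are of the same kind. We show that both cases are unlikely.

\par\smallskip\noindent
\emph{Step 3: arcs of the first kind.}
If these arcs have at least $r$ left endpoints, select $r$ of the endpoints. Otherwise select all of them, and add arbitrary left neurons to reach $r$. Either way we obtain $r$ left neurons joined to $S$ by at least $Hr/2$ arcs. Since $rq\le\rho H\log H$, the probability that two such sets of size $r$ exist is at most
\[
\binom Nr^2\Big(\frac{2erq}{H}\Big)^{Hr/2}
\le\Big[\frac{e^2}{\rho^2}\,(2e\rho\log H)^{H/2}\Big]^r\le\rho^r .
\]
For the last inequality, keep three of the factors $2e\rho\log H$ and bound the others by $2e\eta\log H\le1/2$.

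\par\smallskip\noindent
\emph{Step 4: arcs of the second kind.}
Each of these arcs belongs to a star of at least two arcs, formed by all the arcs from one left neuron to one set $S_v\subseteq S$. A star with $k\ge2$ arcs contains at least $k/3$ disjoint pairs of arcs. There are therefore at least $Hr/6$ arc-disjoint pairs $i\to j$, $i\to j'$ with $j$ and $j'$ in the same small set.

Put $\rho'=\min\{\rho,2\eta/H\}$, so that each small set has at most $\rho'N$ elements. Once $S$ and its partition are fixed, the expected number of pairs present is at most
\[
\mu=\tfrac12\,N\cdot r\cdot\rho'N\cdot q^2=\tfrac12\,r\rho'd^2 .
\]
Arc-disjoint pairs are present independently, so $k$ of them occur with probability at most $\mu^k/k!\le(e\mu/k)^k$. There are at most $\binom NrH^r$ choices of $S$ and its partition. The total probability is thus at most
\[
\Big[\frac{eH}{\rho}\,\big(3e\rho'H\log^2H\big)^{H/6}\Big]^r\le\rho^r .
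\]
For the last inequality, use $\rho'\le\rho$ in two of the factors and bound the others by $6e\eta\log^2H\le1/2$.

\par\smallskip
Summing over $r$, a folding exists with probability at most
\[
e^{-N}+2\sum_{1\le r<\eta N}(r/N)^r\le e^{-N}+\frac2N\sum_{r\ge1}r\eta^{r-1}=O(1/N).
\]
The assertion about lifts follows from Proposition \ref{prop:iff}.
\end{proof}

Lifts can be composed, and $\mathcal D_H$ folds onto every narrower dense architecture. Proposition \ref{prop:random} therefore has the following consequence for $\tanh$ networks with square loss. If $d\to\infty$ and $q\to0$, the largest $H$ for which every parameter of $\mathcal D_H$ has a lift in $\mathcal G(N,q)$ is
\[
(1+o(1))\,\frac{d}{\log d}
\]
with probability tending to $1$.

\begin{remark}\rm
The threshold is explained neither by dense subnetworks nor by expressive power. Fix $d>0$ and $H\ge3$, and let $N\to\infty$. The expected number of complete bipartite graphs $K_{3,3}$ between consecutive hidden layers is $O(N^{-3})$. So, even above the threshold, $\mathcal G(N,q)$ typically contains no copy of $\mathcal D_H$. On the other hand, by the usual second moment argument it typically contains any fixed forest compatible with the layers. Unrolling the hidden part of $\mathcal D_H$ backwards into $H$ trees, we see that even below the threshold it can compute every function that $\mathcal D_H$ computes.
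\end{remark}

\begin{remark}\rm
The factor $\log H$ is due to randomness. By (F2), a folding onto $\mathcal D_H$ requires neurons with at least $H$ incoming arcs, and a designed pattern attains this bound. Divide each hidden layer into $H$ sets of size $k$, and join any two sets in consecutive hidden layers by a perfect matching. Then $\lambda_i=1/k$ on the hidden neurons gives a folding.
\end{remark}

\section{Conclusions}\label{sec:6}
The lifting theorem of \cite{dllt} extends from fully connected networks to every pair of multilayer architectures related by a folding. For $\tanh$ networks with square loss it extends to no other pair of equal depth. Under random pruning of the hidden layers, the size of the inherited hierarchy is governed by the degree: the role of the width is taken by $d/\log d$. The stationary points that incremental training is designed to avoid are thus present also in very sparse networks.

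The negative results concern lifts that do not depend on the training set, as do the maps of \cite{fa,dllt,ep2}. They do not exclude stationary points with the same output function that exist only for particular data. We leave open the description of those points, the converse for other activations and for arcs that skip layers, and the question whether every $d$-regular pruning pattern folds onto a dense network whose width grows with $d$.

\end{document}
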